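# No-gap second-order conditions for multi-material phase-field topology optimization beyond two dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract** Phase-field models for the design of strained photonic devices lead to optimal control in the coefficients of linear elasticity. For planar designs and a linear objective, Adam, Hintermüller and Surowiec gave necessary and sufficient second-order conditions with a gap between them. Here, the optimal constant of quadratic growth at a stationary point is determined for clamped Lipschitz bodies in any dimension, any number of materials, and objectives at most quadratic in the strain. Growth is measured in a strain-weighted $H^1$-norm on $L^1$-neighborhoods. The constant is governed by the second variation on the critical cone and by a local quantity at points of strain concentration. In three dimensions, with smooth data and smooth, disjoint boundaries, quadratic growth in $H^1$ holds if and only if the design is continuous and the second variation is positive on nonzero critical directions. Continuity cannot be omitted: a compliance problem is constructed with a stationary point whose second variation is coercive and which is not a local minimizer.

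**Keywords** Topology optimization · Phase-field · Elasticity · Second-order conditions · Quadratic growth · Two-norm discrepancy

## 1 Introduction

Tensile strain makes Germanium a candidate material for on-chip lasers (Suess et al. 2013). Since this strain depends on how the surrounding materials are arranged, the design of such a device is a problem of topology optimization. Adam et al. (2018) treat it with the multi-material phase-field model of Blank et al. (2014). For two-dimensional cross-sections and a linear objective, their Theorem 2 shows that the second variation at a local minimizer is nonnegative on the closure of the radial critical directions. Their Theorem 3 shows that coercivity on a cone of almost critical directions implies quadratic growth on an $H^1$-neighborhood.

In the plane, the gap between these statements is a question of polyhedricity. The scalar case is due to Mignot (1976), and Wachsmuth (2018) treats polyhedral constraints in vector-valued Sobolev spaces under a linear independence condition. Given polyhedricity, the theory of Bonnans and Shapiro (2000) applies. We therefore do not regard the planar, $H^1$-local equivalence as essentially new.

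In three dimensions, the reduced objective is known to be twice differentiable in $H^1\cap L^\infty$; see Blank and Urmann (2025) and the references there. A Taylor expansion then controls only uniformly small perturbations, which excludes replacing one material by another on a small set. Such two-norm discrepancies can often be removed (Casas and Tröltzsch 2012; Bayen et al. 2014). For the present problem we show that a further condition is needed, and we identify it. We consider clamped bodies, uniformly elliptic materials, pointwise constraints, and objectives at most quadratic in the strain.

1. In every dimension and on Lipschitz domains, Theorem 2 gives an exact formula for the growth constant in a weighted $H^1$-norm on $L^1$-neighborhoods. It yields no-gap conditions without any regularity assumption on the stationary point, and it contains both second-order theorems of Adam et al. (2018).
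2. In three dimensions, continuity of the design together with positivity on the critical cone implies quadratic growth in $H^1$. Both conditions are also necessary if the geometry and data have no vertices, in the sense of Sect. 3.3 (Theorem 3).
3. Coercivity of the second variation alone does not imply local minimality in three dimensions (Theorem 4).

We are not aware of earlier results of this kind for the model, but several ideas are borrowed. The splitting of a variation into a uniformly small part and a concentrated part follows Grabovsky and Mengesha (2009), who consider $C^1$ extremals of integral functionals. The localization is in the spirit of Lions (1985). Kristensen and Taheri (2003) showed that irregularity can obstruct local minimality despite a positive second variation. Higher differentiability is derived from an energy gap, for integral functionals, in arXiv:2612.29790 (Corollary 4.4).

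Section 2 introduces the model, Sect. 3 contains the optimality conditions, and Sect. 4 gives the counterexample. An auxiliary regularity lemma is proved in the Appendix.

## 2 Model

Let $n,N\ge2$ and $\Omega\subset\mathbb R^n$. We write $\mathbb S$ for the symmetric $n\times n$ matrices, $e(v)$ for the symmetric gradient, $\|\cdot\|$ for the $L^2(\Omega)$-norm, and $\Omega_r(x):=\Omega\cap B_r(x)$. Integrals are over $\Omega$ unless indicated otherwise, and $c$ is a generic positive constant.

### 2.1 Forward problem

Given a phase field $\varphi:\Omega\to\mathbb R^N$, the displacement $u=S(\varphi)\in H_0^1(\Omega,\mathbb R^n)$ solves

$$\int\big(\mathbb C(\varphi)e(u)-F(\varphi)-F_0\big):e(v)\,dx=0\qquad\forall v\in H^1_0(\Omega,\mathbb R^n).\tag{1}$$

Here $F(\varphi)$ models eigenstrain and prestress, and $F_0$ is a fixed load.

### 2.2 Phase-field constraints

Material $i$ is prescribed on $\Pi_i\subset\Omega$, and $\Pi:=\bigcup_i\Pi_i$. With the Gibbs simplex $G:=\{\phi\in\mathbb R^N:\phi\ge0,\ \sum_i\phi_i=1\}$, the feasible set is

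$$\mathcal G_{ad}:=\{\varphi\in H^1(\Omega,\mathbb R^N):\ \varphi\in G\text{ a.e.},\ \varphi_i=1\text{ a.e. on }\Pi_i,\ i=1,\dots,N\}.$$

### 2.3 Optimization problem

For $\gamma>0$ we minimize over $\mathcal G_{ad}$ the functional

$$\mathcal J(\varphi):=J^0(S(\varphi))+\int\frac\gamma2|\nabla\varphi|^2+\Psi(\varphi)\,dx,\qquad J^0(u):=\int\frac12\mathbb Be(u):e(u)+H:e(u)\,dx.\tag{2}$$

The Ginzburg–Landau energy of Adam et al. (2018) corresponds to

$$\gamma=\alpha\varepsilon,\qquad\Psi(\phi)=\frac{\alpha}{2\varepsilon}\,\phi\cdot(\mathbf 1-\phi).\tag{3}$$

Up to constants, $J^0$ covers their three strain objectives on an optical cavity $D$, provided the target strain is bounded. The choice $F=0$, $\mathbb B=0$, $H=F_0$ gives the *compliance problem*.

## 3 Optimality conditions

The following assumptions are in force throughout.

**(A1)** $\Omega$ is a bounded Lipschitz domain. The $\Pi_i$ are open, possibly empty, Lipschitz sets with pairwise disjoint closures, and $\Omega\setminus\overline\Pi\neq\emptyset$.

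**(A2)** $F_0,H\in L^\infty(\Omega,\mathbb S)$, and $\mathbb B$ is a bounded measurable field of symmetric linear maps on $\mathbb S$, of arbitrary sign.

**(A3)** $\mathbb C$, $F$ and $\Psi$ are of class $C^2$ on $\mathbb R^N$. For $\phi\in G$, we have $F(\phi)\in\mathbb S$, and $\mathbb C(\phi)$ is symmetric and positive definite on $\mathbb S$.

By Korn's inequality, (1) is uniformly coercive for $\varphi\in\mathcal G_{ad}$.

### 3.1 First-order optimality conditions

Fix $\varphi\in\mathcal G_{ad}$, and put $u:=S(\varphi)$ and $\mathcal A:=\mathcal G_{ad}-\varphi$. The adjoint state $p\in H^1_0(\Omega,\mathbb R^n)$ solves

$$\int\big(\mathbb C(\varphi)e(p)+\mathbb Be(u)+H\big):e(v)\,dx=0\qquad\forall v\in H_0^1.\tag{4}$$

We introduce the weight $w:=1+|\nabla u|^2+|\nabla p|^2\in L^1(\Omega)$ and the norms

$$\|d\|_w^2:=\int w|d|^2dx,\qquad\|d\|_V^2:=\|\nabla d\|^2+\|d\|_w^2 .$$

The Hilbert space $V:=\{d\in H^1(\Omega,\mathbb R^N):\|d\|_w<\infty\}$ contains $\mathcal A$. Further, let

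$$h(\phi):=\Psi(\phi)+\big(\mathbb C(\phi)e(u)-F(\phi)\big):e(p),\qquad g:=h'(\varphi),\qquad\ell(d):=\int\gamma\nabla\varphi:\nabla d+g\cdot d\,dx.$$

The dependence of $h$ on $x$ is suppressed, and primes denote derivatives in $\phi$. Since $|h'|+|h''|\le cw$ on $G$, the functional $\ell$ is continuous on $V$. For $d\in\mathcal A$ define

$$\begin{aligned}s(d)&:=[\mathbb C(\varphi+d)-\mathbb C(\varphi)]e(u)-F(\varphi+d)+F(\varphi),& m(d)&:=[\mathbb C(\varphi+d)-\mathbb C(\varphi)]e(p),\\ b(d)&:=h(\varphi+d)-h(\varphi)-g\cdot d,& y(d)&:=S(\varphi+d)-u .\end{aligned}$$

Then $|s(d)|+|m(d)|\le c\sqrt w\,|d|$ and $|b(d)|\le cw|d|^2$. In place of a Taylor expansion we use an exact identity.

**Lemma 1** *For $d\in\mathcal A$, the increment $\mathcal E(d):=\mathcal J(\varphi+d)-\mathcal J(\varphi)$ satisfies*

$$\mathcal E(d)=\ell(d)+\frac\gamma2\|\nabla d\|^2+R(d),\qquad R(d):=\int b(d)+m(d):e(y(d))+\frac12\mathbb Be(y(d)):e(y(d))\,dx.$$

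*Moreover, $\|y(d)\|_{H^1}\le c\|d\|_w$ and $|R(d)|\le c\|d\|_w^2$.*

*Proof* Subtracting the two state equations gives, for $y=y(d)$,

$$\int\big(\mathbb C(\varphi+d)e(y)+s(d)\big):e(v)\,dx=0\qquad\forall v\in H^1_0,\tag{5}$$

which implies both estimates. Testing (4) with $y$ and (5) with $p$ yields

$$\int(\mathbb Be(u)+H):e(y)\,dx=\int s(d):e(p)+m(d):e(y)\,dx.$$

Inserting this into (2) proves the identity. □

We call $\varphi$ *stationary* if $\ell\ge0$ on $\mathcal A$. By Lemma 1, local minimizers are stationary. The next result supplies the multipliers that are used formally in Adam et al. (2018, Eq. (22)). For Allen–Cahn systems, compare Blank et al. (2013).

**Theorem 1** *Let $\varphi$ be stationary. There are $\lambda\in L^1(\Omega,\mathbb R^N)$ and $\mu\in L^1(\Omega)$ with $|\lambda|+|\mu|\le cw$, $\lambda_i\ge0$ and $\lambda_i\varphi_i=0$ a.e., such that*

$$\ell(d)=\int(\lambda-\mu\mathbf 1)\cdot d\,dx\tag{6}$$

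*for all $d\in H^1\cap L^\infty$ vanishing on $\Pi$. In particular, $\ell(d)=\int\lambda\cdot d\,dx$ and $\lambda_id_i\ge0$ a.e. for $d\in\mathcal A$.*

*Proof* Let $\pi$ be the Euclidean projection onto $G$ and put $d_t:=\pi(\varphi+td)-\varphi\in\mathcal A$. Since $\pi$ is $1$-Lipschitz,

$$0\le\ell(d_t)+\frac\gamma2\|\nabla d_t\|^2\le\frac\gamma2\big(\|\nabla(\varphi+td)\|^2-\|\nabla\varphi\|^2\big)+|t|\int|g||d|\,dx.$$

Dividing by $|t|$ and letting $t\to0^\pm$, we obtain

$$\Big|\gamma\int\nabla\varphi:\nabla d\,dx\Big|\le c\int w|d|\,dx.\tag{7}$$

The Hahn–Banach theorem in $L^1(w\,dx)$ gives $\ell(d)=\int\Lambda\cdot d\,dx$ with $|\Lambda|\le cw$, and we may take $\Lambda=0$ on $\Pi$. Let $\mathsf e_j$ be a vertex of $G$. Testing with $\zeta(\mathsf e_j-\varphi)\in\mathcal A$, where $\zeta\in C_c^\infty(\Omega\setminus\overline\Pi,[0,1])$, shows that $\Lambda_j\ge\Lambda\cdot\varphi$ a.e. Set $\mu:=-\Lambda\cdot\varphi$ and $\lambda:=\Lambda+\mu\mathbf 1$. Then $\lambda\ge0$ and $\lambda\cdot\varphi=0$. □

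### 3.2 Second-order optimality conditions

From now on $\varphi$ is stationary. For $d\in V$, let $q=q(d)\in H_0^1$ solve

$$\int\big(\mathbb C(\varphi)e(q)+[\mathbb C'(\varphi)d]e(u)-F'(\varphi)d\big):e(v)\,dx=0\qquad\forall v\in H_0^1.\tag{8}$$

The *second variation* is the continuous quadratic form on $V$ given by

$$Q(d):=\gamma\|\nabla d\|^2+R_2(d),\qquad R_2(d):=\int h''(\varphi)[d,d]+2[\mathbb C'(\varphi)d]e(p):e(q)+\mathbb Be(q):e(q)\,dx.$$

The *critical cone* is $\mathcal K:=\{d\in\operatorname{cl}_V(\mathbb R_+\mathcal A):\ell(d)=0\}$. We first need polyhedricity in the weighted space.

**Lemma 2** *The convex cone $\mathcal K_0:=\{d\in\mathbb R_+\mathcal A:\ell(d)=0\}$ is dense in $\mathcal K$ with respect to $\|\cdot\|_V$.*

*Proof* For $\xi,\xi'\in\mathbb R^N$, let $a_i$ be the median of $0,\xi_i,\xi_i'$. The map $\Gamma(a,t):=a\min\{1,t/|a|_1\}$, with $\Gamma(0,t):=0$, is Lipschitz on $\mathbb R^N\times[0,\infty)$. Hence so is

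$$\Theta(\xi,\xi'):=\Gamma(a^+,|a^-|_1)-\Gamma(a^-,|a^+|_1).$$

The components of $\Theta$ sum to zero. Each $\Theta_i$ lies between $0$ and $\xi_i$, and also between $0$ and $\xi_i'$. Moreover, $\Theta(\xi,\xi)=\xi$ if $\sum_i\xi_i=0$.

Let $d\in\mathcal K$. By Theorem 1, $\lambda_id_i=0$ a.e. for all $i$. Choose $d^k\in\mathbb R_+\mathcal A$ with $d^k\to d$ in $V$. The properties of $\Theta$ show that $\Theta(d^k,d)$ belongs to $\mathcal K_0$, is bounded in $V$, and converges to $d$ in $\|\cdot\|_w$. It therefore converges weakly in $V$, and Mazur's lemma applies. □

We call a sequence $(z_k,t_k)\in\mathcal A\times(0,\infty)$ *concentrating* if $z_k/t_k$ is bounded in $V$ and both $z_k$ and $z_k/t_k$ tend to zero a.e. For such a sequence,

$$\frac{\sqrt w\,|z_k|}{t_k},\ \frac{s(z_k)}{t_k},\ \frac{m(z_k)}{t_k}\rightharpoonup0\ \text{ in }L^2,\qquad y_k:=\frac{y(z_k)}{t_k}\rightharpoonup0\ \text{ in }H_0^1.\tag{9}$$

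Indeed, the first three sequences are bounded in $L^2$ and tend to zero a.e. Passing to the limit in (5) then shows that every weak accumulation point of $y_k$ solves the homogeneous equation.

**Lemma 3** *Let $(z_k,t_k)$ be concentrating and $d\in V$. Suppose that $d_k=z_k+a_k\in\mathcal A$, $\|a_k\|_{L^\infty}\to0$ and $\|a_k/t_k-d\|_w\to0$. Then*

$$R(d_k)=R(z_k)+\tfrac12t_k^2R_2(d)+o(t_k^2).$$

*Proof* The mean value formula and dominated convergence give the strong $L^2$-limits

$$\frac{s(d_k)-s(z_k)}{t_k}\to[\mathbb C'(\varphi)d]e(u)-F'(\varphi)d,\qquad\frac{m(d_k)-m(z_k)}{t_k}\to[\mathbb C'(\varphi)d]e(p).$$

By (5), the function $q_k:=(y(d_k)-y(z_k))/t_k$ satisfies

$$\int\Big(\mathbb C(\varphi+d_k)e(q_k)+\frac{s(d_k)-s(z_k)}{t_k}+[\mathbb C(\varphi+d_k)-\mathbb C(\varphi+z_k)]e(y_k)\Big):e(v)\,dx=0 .$$

The third term tends to zero in $L^2$ because $\|a_k\|_{L^\infty}\to0$. Also $\mathbb C(\varphi+d_k)e(q)\to\mathbb C(\varphi)e(q)$ in $L^2$. Subtracting (8) and testing with $q_k-q$ gives $q_k\to q$ in $H^1_0$.

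Thus $m(d_k)/t_k$ and $e(y(d_k))/t_k$ are sums of a weakly null sequence from (9) and a strongly convergent one. The mixed products vanish in the limit, which settles the last two terms of $R$. For the first term,

$$b(d_k)-b(z_k)=\int_0^1\!\!\int_0^1h''\big(\varphi+\sigma(z_k+\tau a_k)\big)[z_k+\tau a_k,a_k]\,d\sigma\,d\tau .$$

The part containing $[z_k,a_k]$ contributes at most $c\int w|z_k||a_k|\,dx=o(t_k^2)$, by (9). The other part contributes $\frac12t_k^2\int h''(\varphi)[d,d]\,dx+o(t_k^2)$. □

Taking $z_k=0$, we obtain

$$\mathcal E(td)=t\ell(d)+\tfrac12t^2Q(d)+o(t^2)\quad\text{as }t\downarrow0,\qquad d\in\mathbb R_+\mathcal A.\tag{10}$$

So $Q$ agrees on these directions with the form used by Adam et al. (2018). To account for concentrated variations, define for $x\in\overline\Omega$

$$\omega(x):=\lim_{r\downarrow0}\ \inf\Big\{\frac{\mathcal E(z)}{\|z\|_V^2}:\ z\in\mathcal A\setminus\{0\},\ z=0\text{ outside }B_r(x)\Big\},$$

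with $\inf\emptyset=+\infty$. This function is lower semicontinuous, and it is bounded below by Lemma 1. The *concentration set* $\Sigma$ consists of all $x\in\overline\Omega$ with

$$\lim_{r\downarrow0}\ \sup\big\{\|\zeta\|_w:\ \|\zeta\|_{H^1(\Omega)}\le1,\ \zeta=0\text{ outside }B_r(x)\big\}>0 .$$

Lemma 1 gives $\omega\ge\gamma/2$ outside $\Sigma$. If $\Sigma=\emptyset$, a partition of unity shows that $V=H^1(\Omega,\mathbb R^N)$ with equivalent norms. We put

$$\omega_0:=\min\{\gamma/2,\ \inf\nolimits_\Sigma\omega\},\qquad\mathcal E_\beta:=\mathcal E-\beta\|\cdot\|_V^2,\qquad R_\beta:=R-\beta\|\cdot\|_w^2,$$

so that $\mathcal E_\beta(d)=\ell(d)+(\frac\gamma2-\beta)\|\nabla d\|^2+R_\beta(d)$.

**Lemma 4** *If $\beta<\omega_0$ and $(z_k,t_k)$ is concentrating, then $\liminf_k t_k^{-2}\mathcal E_\beta(z_k)\ge0$.*

*Proof* Pass to a subsequence that realizes the lower limit and along which $f_k:=w|z_k|^2/t_k^2+|\nabla y_k|^2$ converges weakly-$*$ to a measure $\mathfrak m$ on $\overline\Omega$.

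We have $\omega>\beta$ on the compact set $\overline\Omega$. Hence there is $\delta>0$ such that $\mathcal E_\beta(z)\ge0$ whenever $z\in\mathcal A$ vanishes outside a set of diameter at most $\delta$. Fix a grid of open cubes of diameter $\delta$ whose faces are $\mathfrak m$-null. Given $\eta\in(0,1)$, choose smooth cutoffs $0\le\chi_j\le1$, compactly supported in the finitely many cubes meeting $\overline\Omega$, such that the compact set

$$Z:=\overline\Omega\setminus\bigcup\nolimits_j\operatorname{int}\{\chi_j=1\}$$

has $\mathfrak m(Z)\le\eta^2$. Then $\limsup_k\int_{Z\cap\Omega}f_k\,dx\le\eta^2$. The constants below do not depend on $\eta$.

The stress $\sigma_k:=\mathbb C(\varphi+z_k)e(y_k)+s(z_k)/t_k$ is divergence free and weakly null in $L^2$. For $\chi=\chi_j$ we have $\chi z_k\in\mathcal A$ and

$$\mathbb C(\varphi+\chi z_k)e(\chi y_k)+\frac{s(\chi z_k)}{t_k}=\chi\sigma_k+\rho_k,\qquad|\rho_k|\le c1_Z\sqrt{f_k}+c|\nabla\chi||y_k|.\tag{11}$$

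By compactness, $\operatorname{div}(\chi\sigma_k)=\sigma_k\nabla\chi\to0$ in $H^{-1}$ and $y_k\to0$ in $L^2$. Comparing (11) with (5) therefore gives

$$\limsup_k\|y(\chi z_k)/t_k-\chi y_k\|_{H^1}\le c\eta .$$

Up to an error $(c\eta+o(1))t_k^2$, we may thus replace $e(y(\chi_jz_k))$ by $t_k\chi_je(y_k)$ in $R_\beta(\chi_jz_k)$. Outside $Z$, the resulting integrands sum to that of $R_\beta(z_k)$. On $Z$, all these integrands are bounded by $ct_k^2f_k$. Hence

$$\sum\nolimits_jR_\beta(\chi_jz_k)\le R_\beta(z_k)+(c\eta+o(1))t_k^2 .$$

Since $\lambda\cdot z_k\ge0$, we have $\sum_j\ell(\chi_jz_k)\le\ell(z_k)$. Since $z_k/t_k\to0$ in $L^2$, we have $\sum_j\|\nabla(\chi_jz_k)\|^2\le\|\nabla z_k\|^2+o(t_k^2)$. As $\beta<\gamma/2$, it follows that

$$0\le\sum\nolimits_j\mathcal E_\beta(\chi_jz_k)\le\mathcal E_\beta(z_k)+(c\eta+o(1))t_k^2 .$$

Let $k\to\infty$ and then $\eta\to0$. □

We can now compute the growth constant

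$$\beta_*:=\lim_{\delta\downarrow0}\ \inf\Big\{\frac{\mathcal E(d)}{\|d\|_V^2}:\ d\in\mathcal A,\ 0<\|d\|_{L^1}<\delta\Big\}.$$

**Theorem 2** *Assume (A1)–(A3), let $n\ge2$, and let $\varphi$ be stationary. Then*

$$\beta_*=\min\Big\{\frac\gamma2,\ \ \frac12\inf_{d\in\mathcal K,\ \|d\|_V=1}Q(d),\ \ \inf_{x\in\Sigma}\omega(x)\Big\}.\tag{12}$$

*If $\varphi$ is a local minimizer with respect to $\|\cdot\|_V$, then $Q\ge0$ on $\mathcal K$ and $\omega\ge0$. Moreover, the following are equivalent:*

1. *For some $\beta>0$, $\mathcal J(\hat\varphi)\ge\mathcal J(\varphi)+\beta\|\hat\varphi-\varphi\|_V^2$ for all $\hat\varphi\in\mathcal G_{ad}$ in an $L^1$-neighborhood of $\varphi$.*
2. *The same holds in a $V$-neighborhood of $\varphi$.*
3. *$Q>0$ on $\mathcal K\setminus\{0\}$ and $\omega>0$ on $\Sigma$.*

*Proof* We begin with the upper bound. By definition, $\beta_*\le\omega(x)$ for all $x$. By (10) and Lemma 2, $\beta_*\|d\|_V^2\le\frac12Q(d)$ for $d\in\mathcal K\setminus\{0\}$.

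Next take a Lebesgue point $x\in\Omega\setminus\overline\Pi$ of $w$ and $\varphi$, a vertex $\mathsf e_j\ne\varphi(x)$, and $0\ne\zeta\in C_c^\infty(B_1,[0,1])$. For $z_r:=\zeta((\cdot-x)/r)(\mathsf e_j-\varphi)$, Theorem 1 gives $\ell(z_r)+\|z_r\|_w^2=O(r^n)$. Poincaré's inequality gives $\|\nabla z_r\|^2\ge cr^{n-2}$. Hence $\beta_*\le\gamma/2$.

For the lower bound, we show that there is $d\in\mathcal K$ with

$$\|d\|_V\le1\quad\text{and}\quad\beta_*\ge\tfrac12Q(d)+\omega_0(1-\|d\|_V^2).\tag{13}$$

Choose $d_k\in\mathcal A\setminus\{0\}$ with $d_k\to0$ a.e. and $\mathcal E(d_k)/t_k^2\to\beta_*$, where $t_k:=\|d_k\|_V$. Dominated convergence gives $\|d_k\|_w\to0$. If $t_k\not\to0$, then $\beta_*\ge\gamma/2$ by Lemma 1, and (13) holds with $d=0$.

Suppose that $t_k\to0$. Along a subsequence, $v_k:=d_k/t_k\to d$ weakly in $V$ and a.e. Lemma 1 gives $0\le\ell(d_k)\le ct_k^2$, so $d\in\mathcal K$.

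Let $\pi_L$ be the projection onto the closed ball of radius $L$ about $0$ in $\mathbb R^N$. For fixed $L$ we have $\|\pi_Lv_k-\pi_Ld\|_w\to0$. We may therefore let $L_k\to\infty$ so slowly that $t_kL_k\to0$ and $\|\pi_{L_k}v_k-d\|_w\to0$. Put

$$a_k:=t_k\pi_{L_k}v_k,\qquad z_k:=d_k-a_k .$$

Both are pointwise multiples of $d_k$ by factors in $[0,1]$, so both belong to $\mathcal A$. Projections are firmly nonexpansive, whence $|\nabla a_k|^2+|\nabla z_k|^2\le|\nabla d_k|^2$ a.e. It follows that $(z_k,t_k)$ is concentrating and that $a_k/t_k\rightharpoonup d$ in $V$. By (9),

$$\|d_k\|_w^2=\|z_k\|_w^2+t_k^2\|d\|_w^2+o(t_k^2).$$

Let $\beta<\omega_0$. Using $\ell(a_k)\ge0$, Lemma 3, and weak lower semicontinuity of the norm, we get

$$\mathcal E_\beta(d_k)\ge\mathcal E_\beta(z_k)+t_k^2\big(\tfrac12Q(d)-\beta\|d\|_V^2\big)+o(t_k^2).$$

Lemma 4 yields $\beta_*-\beta\ge\frac12Q(d)-\beta\|d\|_V^2$. Letting $\beta\uparrow\omega_0$ proves (13), and hence (12).

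The same two cases show that $\beta_*\ge\min\{\beta,\gamma/2\}$ whenever $\mathcal E_\beta\ge0$ in a $V$-neighborhood of $0$ in $\mathcal A$. With $\beta=0$ this gives the necessary conditions. With $\beta>0$ it shows that 2 implies 1, and the converse is clear.

By (12), 1 implies 3. Under 3, the lower semicontinuous function $\omega$ is positive on $\overline\Omega$, so $\omega_0>0$. Then (13) gives $\beta_*>0$, which is 1. □

**Remark 1** The number $\omega(x)$ depends only on the data and on $(\varphi,u,p)$ near $x$. More precisely, it is unchanged if $y(z)$ in $R(z)$ is replaced by the solution $y_U(z)$ of (5) in $H_0^1(\Omega\cap U)$, where $U$ is any open neighborhood of $x$.

To see this, let the supports of $z_k$ shrink to $x$, put $t_k=\|z_k\|_V$, and let $\chi\in C_c^\infty(U)$ equal $1$ near $x$. For large $k$, (11) holds with $|\rho_k|\le c|\nabla\chi||y_k|$. So both $y(z_k)$ and $y_U(z_k)$ equal $t_k\chi y_k+o(t_k)$ in $H^1$.

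We now turn to the unweighted growth condition

$$\mathcal J(\hat\varphi)\ge\mathcal J(\varphi)+\beta\|\hat\varphi-\varphi\|_{H^1}^2\qquad(\hat\varphi\in\mathcal G_{ad}),\quad\text{with some }\beta>0.\tag{14}$$

**Corollary 1** *Let $n=2$ and let $\varphi$ be stationary. Then (14) on an $H^1$-neighborhood, (14) on an $L^1$-neighborhood, and $Q>0$ on $\mathcal K\setminus\{0\}$ are equivalent.*

*Proof* By Meyers' estimate (19) in the Appendix, $w\in L^t(\Omega)$ for some $t>1$. The Hölder and Sobolev inequalities then give $\Sigma=\emptyset$, and Theorem 2 applies with $V=H^1$. □

The hypothesis of Theorem 3 in Adam et al. (2018) gives coercivity on $\mathcal K_0$, and hence on $\mathcal K$ by Lemma 2. That theorem is thus contained in Corollary 1.

### 3.3 Three-dimensional designs

For $n=3$, the set $\Sigma$ is the discontinuity set of the design. Let

$$M(x,r):=\min_{\phi\in G}\ r^{-3}\int_{\Omega_r(x)}|\varphi-\phi|\,dx'.$$

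**Lemma 5** *Let $n=3$, let $\varphi$ be stationary, and let $x\in\overline\Omega$. The following are equivalent:*

- *(a) $x\notin\Sigma$;*
- *(b) $\liminf_{r\to0}r^{-1}\int_{\Omega_r(x)}w\,dx'=0$;*
- *(c) $\lim_{r\to0}M(x,r)=0$;*
- *(d) $\varphi$ is Hölder continuous in a neighborhood of $x$ in $\overline\Omega$.*

The proof uses standard comparison arguments and is given in the Appendix.

We will eliminate $\omega$ by sliding the design along a flow. Call $x\in\overline\Omega$ *movable* if there is $Y\in C_c^\infty(\mathbb R^3,\mathbb R^3)$ with $Y(x)\ne0$ whose flow $\Phi_t$ has two properties:

- it maps $\Omega$ and each $\Pi_i$ onto itself;
- the map $t\mapsto(F_0,H,\mathbb B)\circ\Phi_t\in L^2\times L^2\times L^\infty$ is of class $C^2$.

All other points of $\overline\Omega$ are called *vertices*. Suppose, as in the photonic application, that the data are smooth up to the boundary on either side of $\partial D$. Then there are no vertices if $\partial\Omega$, $\partial D$ and the $\partial\Pi_i$ are smooth and pairwise disjoint. There are finitely many if all these sets are polyhedral.

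**Theorem 3** *Assume (A1)–(A3), let $n=3$, and let $\varphi$ be stationary. Consider the statements:*

1. *$\varphi$ is continuous on $\overline\Omega$, and $Q>0$ on $\mathcal K\setminus\{0\}$.*
2. *(14) holds on an $L^1$-neighborhood of $\varphi$.*
3. *(14) holds on an $H^1$-neighborhood of $\varphi$.*

*Then $1\Rightarrow2\Rightarrow3$, and 3 implies that $\varphi$ is Hölder continuous near every movable point. If there are no vertices, or more generally if $\varphi$ is continuous at each vertex, the three statements are equivalent.*

*Proof* Under 1, Lemma 5 gives $\Sigma=\emptyset$. Thus $V=H^1$, and 2 follows from Theorem 2. Clearly 2 implies 3.

Assume 3, let $x$ be movable, and put $\varphi_t:=\varphi\circ\Phi_{-t}\in\mathcal G_{ad}$. Write $e_t(v)$ for the symmetric part of $\nabla v\,(\nabla\Phi_t)^{-1}$. The function $u_t:=S(\varphi_t)\circ\Phi_t\in H^1_0$ solves

$$\int\big(\mathbb C(\varphi)e_t(u_t)-F(\varphi)-F_0\circ\Phi_t\big):e_t(v)\,\det\nabla\Phi_t\,dx=0\qquad\forall v\in H_0^1 .$$

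The operator is invertible and smooth in $t$, and the right-hand side is $C^2$ in $t$ with values in $H^{-1}$. So $t\mapsto u_t$ is $C^2$. The same change of variables in (2) shows that $t\mapsto\mathcal J(\varphi_t)$ is $C^2$.

Since $\varphi_t\to\varphi$ in $H^1$, this function has a local minimum at $0$. By (14), for small $|t|$,

$$\beta\|\varphi_t-\varphi\|_{H^1}^2\le\mathcal J(\varphi_t)-\mathcal J(\varphi)\le ct^2 .\tag{15}$$

Choose smooth coordinates $(\xi',\xi_3)$ centered at $x$ in which $Y=\partial_3$. By invariance under the flow, $\Omega$ is locally a product $A\times(-2\rho,2\rho)$ with $A\subset\mathbb R^2$ open. The difference quotient bound (15) gives $\nabla\varphi\in L^2(A;H^1(-\rho,\rho))$. Therefore $f(\xi'):=\sup_{|\xi_3|<\rho}|\nabla\varphi(\xi',\xi_3)|^2$ belongs to $L^1(A)$. By Poincaré's inequality,

$$M(x,r)^2\le\frac cr\int_{\Omega_{cr}(x)}|\nabla\varphi|^2dx'\le c\int_{A\cap\{|\xi'|<cr\}}f\,d\xi'\to0 .$$

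Lemma 5 gives Hölder continuity near $x$.

If $\varphi$ is also continuous at the vertices, then condition (c) of Lemma 5 holds everywhere. Hence $\varphi$ is continuous, $\Sigma=\emptyset$ and $V=H^1$. Theorem 2 now yields $Q>0$ on $\mathcal K\setminus\{0\}$. □

For compliance problems with ordered materials, no assumption on vertices is needed.

**Corollary 2** *Consider the compliance problem with $n=3$ and $\Pi=\emptyset$. Assume that $\partial_1\mathbb C(\phi)\le\dots\le\partial_N\mathbb C(\phi)$ as quadratic forms for all $\phi\in G$. Then, at every stationary point, statements 2 and 3 of Theorem 3 are equivalent to $Q>0$ on $\mathcal K\setminus\{0\}$.*

*Proof* Here $p=-u$, so $g_l-g_i\ge-c$ for $l<i$. By (6), $-\gamma\Delta\varphi=f:=\lambda-\mu\mathbf 1-g$ with homogeneous Neumann conditions. By (19), $\varphi\in W^{2,t}_{loc}$ for some $t>1$. Thus $f_i=0$ a.e. on $\{\varphi_i=0\}$, and $\sum_if_i=0$.

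With $I(x):=\{i:\varphi_i(x)>0\}$, it follows that $f_i=|I|^{-1}\sum_{l\in I}(g_l-g_i)$ for $i\in I$. Consequently,

$$\sum_{i\ge j}f_i=\frac1{|I|}\sum_{i,l\in I,\ l<j\le i}(g_l-g_i)\ge-c .$$

Each $\psi=\sum_{i\ge j}\varphi_i$ is therefore a bounded supersolution with bounded right-hand side. At boundary points we flatten and reflect evenly. With $\iota(r):=\operatorname{ess\,inf}_{B_r(x)}\psi$, the weak Harnack inequality (21) gives

$$r^{-3}\int_{B_{2r}(x)}\big(\psi-\iota(4r)\big)\,dx'\le c\big(\iota(r)-\iota(4r)+r^2\big).$$

The right-hand side tends to zero because $\iota$ is monotone and bounded. So $M(x,r)\to0$ at every $x$, and Lemma 5 and Theorem 3 apply. □

## 4 A counterexample in three dimensions

We show that continuity cannot be dropped from Theorem 3. The construction combines a tensor of the type used by De Giorgi (1968) with the harmonic map $x/|x|$; see Brezis et al. (1986).

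**Theorem 4** *Let $\Omega$ be the unit ball of $\mathbb R^3$, $N=4$ and $\Pi=\emptyset$. Let $\gamma,\Psi$ be given by (3) with any $\alpha,\varepsilon>0$. There is a compliance problem without vertices, with smooth uniformly elliptic $\mathbb C$ and Lipschitz $F_0$, that has a stationary point $\varphi$ with the following properties:*

1. *$V=H^1$, and there is $\beta>0$ with $Q(d)\ge\beta\|d\|_{H^1}^2$ for all $d\in H^1(\Omega,\mathbb R^4)$ satisfying $\sum_id_i=0$.*
2. *$\varphi$ is not a local minimizer in $H^1$.*

*Proof* **Step 1: the data.** By rescaling the load we may assume $\alpha\varepsilon=16$. Write $\phi=\frac14(\mathbf 1+O\psi)$, where $O:\mathbb R^3\to\mathbf 1^\perp$ is an isometry. The ball $|\psi|\le1$ corresponds to points in the relative interior of $G$. We express designs and directions in the variable $\psi$. Up to a constant, the Ginzburg–Landau energy is $\frac12\int|\nabla\psi|^2-\varepsilon^{-2}|\psi|^2dx$.

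We will choose $\eta\in(0,1)$ small, then $\delta>0$ small, and then $L$ large. For a unit vector $\xi$ and $E\in\mathbb S$, put

$$T_\xi:=I-\xi\otimes\xi,\qquad P_\xi:=I+\xi\otimes\xi,\qquad t_\xi(E):=\operatorname{tr}E-2E\xi\cdot\xi .$$

Define symmetric tensors by

$$\mathbb A(\xi)E:=\tfrac12(P_\xi:E)P_\xi+\eta\big(E-\tfrac12(T_\xi:E)T_\xi\big),\qquad\mathbb N(\xi)E:E:=\tfrac12t_\xi(E)^2+\frac{t_\xi(E)\,E\xi\cdot\xi}{4\varepsilon^2}.$$

Since $|T_\xi|^2=P_\xi:T_\xi=2$, we have $\mathbb A(\xi)T_\xi=P_\xi$ and $\mathbb A\ge c_\eta\operatorname{Id}$ for some $c_\eta\in(0,1]$. Near $|\psi|=1$ let

$$\mathbb C(\psi):=\mathbb A\Big(\frac\psi{|\psi|}\Big)+\frac1\delta\Big[(|\psi|-1)\,\mathbb N\Big(\frac\psi{|\psi|}\Big)-\frac L2(|\psi|-1)^2\operatorname{Id}\Big].$$

Using a cutoff in a sufficiently thin shell, interpolate between this tensor and $\operatorname{Id}$, so that $\mathbb C\ge\frac12c_\eta\operatorname{Id}$ everywhere. Extend $\mathbb C$ to $\mathbb R^4$ as a constant in the direction $\mathbf 1$.

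Let $r=|x|$, $\nu=x/r$, $T=T_\nu$ and $P=P_\nu$, and set $F_0:=-\sqrt\delta\,r\,\mathbb A(\nu)P$. This field is one-homogeneous and smooth away from $0$. It is therefore Lipschitz and belongs to $H^2(\Omega)$, so there are no vertices.

**Step 2: the design $\psi=\nu$ is stationary.** Put $u:=\sqrt\delta(1-r^2)\nu\in H_0^1$. Then

$$e(u)=\sqrt\delta E_*,\qquad E_*:=T/r-rP,\qquad\mathbb A(\nu)e(u)-F_0=\sqrt\delta\,P/r .$$

As $\operatorname{div}(P/r)=0$, the function $u$ is the state, and $p=-u$. Since $w\le c/r^2$, Hardy's inequality gives $V=H^1$. Direct computation yields

$$\mathbb N(\nu)E_*:E_*=2r^{-2}-\varepsilon^{-2},\qquad r^2|E_*|^2=2(1-r^2)^2+4r^4\ge1 .$$

Up to a constant, $h(\psi)=-|\psi|^2/(2\varepsilon^2)-\delta\,\mathbb C(\psi)E_*:E_*$. This function is invariant under rotations of $\psi$ about $\nu$. Its gradient at $\nu$ is therefore parallel to $\nu$, and $g=-2\nu/r^2$. Since $-\Delta\nu=2\nu/r^2$ and $\partial_r\nu=0$, we obtain $\ell=0$.

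Write $d=\tau+f\nu$ with $\tau\cdot\nu=0$. Both $\tau$ and $f$ lie in $H^1$ by Hardy's inequality. The rotational invariance excludes mixed terms in $h''$, so

$$Q(d)=\int|\nabla d|^2-\frac{2|\tau|^2}{r^2}-\delta\,\mathbb A''[\tau,\tau]E_*:E_*+\big(L|E_*|^2-\varepsilon^{-2}\big)f^2+2\mathbb Ae(q):e(q)\,dx.\tag{16}$$

Here $\mathbb A$ is evaluated at $\nu$, and its derivatives are taken along great circles. The last term comes from testing (8) with $q$.

**Step 3: tangential directions.** For $f=0$ we have $Q=Q_0+\delta Q_1$, where

$$Q_0(\tau)=\int|\nabla\tau|^2-\frac{2|\tau|^2}{r^2}\,dx,\qquad Q_1(\tau)=\int2\mathbb Ae(\tilde q):e(\tilde q)-\mathbb A''[\tau,\tau]E_*:E_*\,dx,$$

and $\tilde q\in H_0^1$ solves $\operatorname{div}(\mathbb Ae(\tilde q)+\mathbb A'[\tau]E_*)=0$. The form $Q_1$ is bounded in $H^1$ and independent of $\delta$ and $L$.

Expand $\tau=\sum_{l\ge1}\tau_l$ in tangential vector spherical harmonics. Then

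$$Q_0(\tau)=\|\partial_r\tau\|^2+\sum_{l\ge1}\big(l(l+1)-2\big)\|\tau_l/r\|^2 .$$

Let $\tau^0=Tb_1+b_2\times\nu$, with $b_1,b_2\in\mathbb R^3$, be the zero-homogeneous extension of $\tau_1|_{r=1}$. Applying Hardy's inequality to $\tau_1-\tau^0\in H_0^1$, we get

$$Q_0(\tau)\ge c\|\tau-\tau^0\|_{H^1}^2 .\tag{17}$$

We claim that $Q_1$ is positive definite on the fields $\tau^0$ if $\eta$ is small. Normalize $|b_1|^2+|b_2|^2=1$. Fix a nonzero smooth function $\chi(r)\ge0$ supported in $(1/5,2/5)$, and put

$$v:=\chi b_1+r\chi'Tb_1+\chi\,b_2\times\nu .$$

From $\operatorname{div}(Tb_1)=-2b_1\cdot\nu/r$ and $2e(v)\nu=\partial_rv+\nabla(v\cdot\nu)-Tv/r$ we find

$$P:e(v)=0,\qquad2Te(v)\nu=(r\chi')'\,Tb_1+(\chi'-\chi/r)\,b_2\times\nu .$$

In particular, $\int\mathbb Ae(v):e(v)\,dx\le c\eta$. Furthermore,

$$\mathbb A'[\tau]E_*=(1/r-3r)(\tau\otimes\nu+\nu\otimes\tau)+O(\eta|\tau|/r).$$

Integrating over spheres and then by parts in $r$ gives

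$$\int\mathbb A'[\tau^0]E_*:e(v)\,dx=\frac{8\pi}3\int_0^1\big[(1-27r^2)|b_1|^2+(12r^2-2)|b_2|^2\big]\chi\,dr+O(\eta).$$

Both coefficients are negative on the support of $\chi$. For small $\eta$, the integral is thus bounded away from zero. Testing the equation for $\tilde q$ with $v$ and using the Cauchy–Schwarz inequality, we obtain $\int\mathbb Ae(\tilde q):e(\tilde q)\,dx\ge c/\eta$. The other term of $Q_1(\tau^0)$ is bounded uniformly in $\eta$, which proves the claim.

Fix such an $\eta$. Young's inequality gives $Q_1(\tau)\ge c\|\tau^0\|_{H^1}^2-c'\|\tau-\tau^0\|_{H^1}^2$. Together with (17), this shows that for every sufficiently small $\delta$ there is $c_0>0$ with

$$Q(\tau)\ge c_0\|\tau\|_{H^1}^2\quad\text{for all tangential }\tau.\tag{18}$$

**Step 4: all directions.** Integration by parts on spheres gives

$$\int\nabla\tau:\nabla(f\nu)\,dx=2\int\frac{f\operatorname{div}\tau}{r}\,dx.$$

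Also, $q(d)$ does not depend on $L$, and $\|q(d)\|_{H^1}\le c\|d/r\|$. Hence (16) and (18) imply

$$Q(d)\ge c_0\|\tau\|_{H^1}^2+\|\nabla(f\nu)\|^2+(L-\varepsilon^{-2})\|f/r\|^2-c\|\tau\|_{H^1}\|f/r\|,$$

with $c_0$ and $c$ independent of $L$. Taking $L$ large proves assertion 1.

**Step 5: failure of minimality.** The feasible designs $\psi_\rho:=x/\max\{r,\rho\}$ converge to $\nu$ in $H^1$ as $\rho\to0$. Passing from $\nu$ to $\psi_\rho$ lowers the gradient energy in $B_\rho$ from $4\pi\rho$ to $2\pi\rho$. It changes the potential term by $O(\rho^3)$.

The compliance is the minimum of $\int\mathbb C^{-1}\sigma:\sigma\,dx$ over all $\sigma\in L^2(\Omega,\mathbb S)$ with $\operatorname{div}(\sigma-F_0)=0$. Using the old stress $\sigma=\sqrt\delta\,\mathbb AE_*$, we see that it increases by at most

$$\frac2{c_\eta}\int_{B_\rho}|\sigma|^2dx\le\frac{c\,\delta}{c_\eta}\,\rho,$$

with an absolute constant $c$. When choosing $\delta$, we also require $c\delta/c_\eta\le\pi$. Then $\mathcal J$ decreases by at least $\pi\rho-O(\rho^3)$, which proves assertion 2. □

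## 5 Conclusions

Quadratic growth in the multi-material phase-field problem can fail through a critical direction or through a variation that concentrates at a point. Formula (12) shows that, in the weighted norm, these are the only two mechanisms. The second does not occur in the plane. In three dimensions it does occur, and in the absence of vertices the missing optimality condition is continuity of the design.

At vertices, and for $n\ge4$, our criterion retains the local quantity $\omega$. We have not decided whether $\omega$ can be positive at a discontinuity in those cases. Volume constraints and traction boundary conditions are not treated here.

## Appendix

We use four known results. Below, $x\in\overline\Omega$, $\Omega_r=\Omega_r(x)$, and $r$ is smaller than a radius depending only on the geometry.

*Meyers' estimate, for any $n$* (Giaquinta 1983, Chap. V; cf. Geng et al. 2012, Remark 2.3). Let $U\in H_0^1$ solve $\operatorname{div}(\mathbb Me(U)+f)=0$, with $f\in L^\infty$ and $\mathbb M$ bounded and uniformly positive. Then there is $q_1>2$ such that

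$$\Big(r^{-n}\int_{\Omega_{r/2}}|\nabla U|^{q_1}\Big)^{2/q_1}\le c\,r^{-n}\int_{\Omega_r}|\nabla U|^2+c\|f\|_{L^\infty}^2 .\tag{19}$$

We apply this to $U=(u,\eta p)$, for which

$$\mathbb M=\begin{pmatrix}\mathbb C(\varphi)&0\\ \eta\mathbb B&\mathbb C(\varphi)\end{pmatrix},\qquad f=(-F(\varphi)-F_0,\ \eta H).$$

The constants are uniform for small $\eta>0$. In particular, $w\in L^{q_1/2}(\Omega)$.

*Constant coefficients, for $n=3$* (Geng et al. 2012, Lemma 3.3). There are $q_2>3$ and $c$, uniform in $\phi\in G$, with the following property. If $v\in H^1(\Omega_{3r})$ solves $\operatorname{div}\mathbb C(\phi)e(v)=0$ and vanishes on $\partial\Omega\cap B_{3r}$, then

$$\Big(r^{-3}\int_{\Omega_r}|\nabla v|^{q_2}\Big)^{2/q_2}\le c\,r^{-3}\int_{\Omega_{3r}}|\nabla v|^2 .\tag{20}$$

*The weak Harnack inequality* (Gilbarg and Trudinger 2001, Theorem 8.18). If a scalar function $0\le v\in H^1(B_{4r})$ satisfies $-\operatorname{div}(A\nabla v)\ge-k$, with $A$ bounded and uniformly elliptic and $k\ge0$, then

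$$r^{-3}\int_{B_{2r}}v\le c\big(\operatorname{ess\,inf}_{B_r}v+kr^2\big).\tag{21}$$

*Adams' trace theorem* (Adams and Hedberg 1996, Theorem 7.2.2). If a measure $\mathfrak m$ on $\mathbb R^3$ satisfies $\mathfrak m(B_\rho)\le c\rho^{1+\kappa}$ for all balls, with $0<\kappa\le2$, then $H^1(\mathbb R^3)$ embeds continuously into $L^{2+2\kappa}(\mathfrak m)$.

*Proof of Lemma 5* Put $W(x,r):=r^{-1}\int_{\Omega_r}(1+|\nabla U|^2)$. We first derive two decay estimates.

Let $\phi$ attain $M(x,r)$. Let $U_0\in U+H_0^1(\Omega_{r/2})$ solve the homogeneous system with coefficients $\operatorname{diag}(\mathbb C(\phi),\mathbb C(\phi))$. The energy estimate, Hölder's inequality and (19) give

$$\int_{\Omega_{r/2}}|\nabla(U-U_0)|^2\le c\big(M(x,r)^{1-2/q_1}+\eta^2\big)\int_{\Omega_r}|\nabla U|^2+cr^3 .$$

Applying (20) to $U_0$, we obtain for $\theta\le1/6$

$$W(x,\theta r)\le c\Big(\theta^{2-6/q_2}+\frac{M(x,r)^{1-2/q_1}+\eta^2}{\theta}\Big)W(x,r)+\frac{cr^2}\theta .$$

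Since $q_2>3$, we can fix $\theta$, then $\eta$, and then $\delta_0,c_*>0$ such that

$$M(x,r)\le\delta_0\quad\Longrightarrow\quad W(x,\theta r)\le\tfrac12W(x,r)+c_*r^2 .\tag{22}$$

With $\eta$ fixed, $W(x,r)$ is comparable to $r^{-1}\int_{\Omega_r}w$.

Next let $\psi$ minimize the Dirichlet integral among the maps that equal $\varphi$ on $\Pi\cup(\Omega\setminus B_r)$. Projection onto $G$ shows that $\psi$ takes values in $G$. By Poincaré's inequality and (7),

$$\|\varphi-\psi\|^2\le cr^2\|\nabla(\varphi-\psi)\|^2=cr^2\int\nabla\varphi:\nabla(\varphi-\psi)\le cr^3W(x,r).$$

We claim that $\operatorname{osc}_{\Omega_{\vartheta r}}\psi\le c\vartheta^\sigma$ for some $\sigma>0$ and all $\vartheta\in(0,1)$. Near $\partial\Omega$, flatten the boundary by a bi-Lipschitz map and reflect evenly. Each component $\psi_j$ then solves a uniformly elliptic scalar equation outside $\Pi$. It equals a constant $k_0$ on $\Pi$, because a small ball meets at most one $\Pi_i$. For a concentric ball $B_\rho$ there are two cases.

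- If $B_{\rho/4}$ meets $\Pi$, then $|\Pi\cap B_{\rho/2}|\ge c\rho^3$ by (A1). The functions $(\psi_j-k_0)^\pm$ are subsolutions in $B_\rho$ and vanish on this set.
- Otherwise, $\psi_j$ is a solution in $B_{\rho/4}$. We work in that ball and take for $k_0$ a median of $\psi_j$ on $B_{\rho/8}$.

In either case, apply (21) to $\sup(\psi_j-k_0)^\pm-(\psi_j-k_0)^\pm$. This reduces the oscillation by a fixed factor from $B_\rho$ to $B_{\rho/16}$, and iteration proves the claim. Consequently,

$$M(x,\vartheta r)\le c\vartheta^\sigma+c\vartheta^{-3}W(x,r)^{1/2}.\tag{23}$$

Now (d) implies (c), and (c) implies (b) by iterating (22). Also (a) implies (b), by testing with a cutoff function whose squared $H^1$-norm is $O(r)$.

Assume (b). By (23), there are $j_0\in\mathbb N$ and $\delta_1>0$ such that $W(x',\rho)\le\delta_1$ implies $M(x',\theta^{j_0}\rho)\le\delta_0$. Choose a small $r$ with $c_*r^2\le\delta_1/2$ and $W(x,r)<\theta^{j_0}\delta_1$. The last inequality persists for $x'\in\overline\Omega$ near $x$.

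For these points, $W(x',\theta^jr)\le\delta_1$ for $j\le j_0$. Induction with (22) shows that this bound holds for all $j$, and that (22) applies at every radius $\theta^jr$ with $j\ge j_0$. Hence, for some $\kappa\in(0,1)$,

$$W(x',\rho)\le c\rho^\kappa\qquad\text{for }\rho\le r\text{ and }x'\text{ near }x .$$

Taking $\vartheta=\rho^{\kappa/12}$ in (23) gives power decay of $M(x',\cdot)$, so (d) follows from Campanato's criterion. Finally, Adams' theorem applies to $w\,dx$ restricted to a neighborhood of $x$ in $\Omega$. Together with Sobolev extension and Hölder's inequality, it gives (a). □
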